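# Solution Sets for Maximizations of Set-Valued Functions with Convex Graph: A Classification and Non-Borel Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets occur as the set of maximal points of a set-valued function on $R^n$ with weakly compact convex graph. The values lie in a separable Banach space ordered by a closed pointed convex cone with nonempty interior. With three or more objectives, every nonempty bounded analytic set that is connected and locally path connected occurs. In particular, with two variables and three objectives, the maximal points can form a non-Borel set, although the graph has $C^\infty$ boundary and the weak maximal points form a square. Hence no optimality condition that defines a Borel set of points can close the gap between Corley's necessary and sufficient conditions. For closed bounded convex graphs with values in $C[0,1]$, the solution sets are exactly the bounded $\Sigma^1_2$ sets.

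**Key Words.** Set-valued functions, maximal points, optimality conditions, tangent cones, analytic sets.

## 1. Introduction

This paper gives a lower bound on the complexity of any exact optimality condition for the maximization of a set-valued function. Corley (Ref. 1) obtained necessary conditions and sufficient conditions from tangent cones to the graph. When the graph is convex, they characterize weak maximal points but leave a gap for maximal points. He remarked that tangent cones seem unable to tell the two notions apart. His conditions have since been refined with epiderivatives (Refs. 2 and 3), higher-order derivatives (Ref. 4), and coderivatives (Ref. 5).

We measure the gap by finding all sets of maximal points for weakly compact convex graphs (Theorem 5.1). We then construct smooth problems with two variables and three objectives in which the necessary condition holds on a whole square and the sufficient condition holds only on a fixed null set. The maximal points form any prescribed analytic set in between, and the derivatives of all orders at the weak maximal points are those of a constant function (Theorem 5.2). Thus the solution set need not be Borel. Neither dimension can be lowered, and $C^\infty$ cannot be replaced by real analytic. Without weak compactness, even measurability of solution sets is undecidable in ZFC (Section 6).

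The closest earlier work concerns the topology of efficient sets. Arrow, Barankin, and Blackwell (Ref. 6) showed that the maximal elements of a convex set in $R^3$ need not form a closed set. Peleg (Ref. 7) and Luc (Ref. 8) proved contractibility theorems. Naccache (Ref. 9) proved connectedness, and Gong (Ref. 10) proved it for solution sets of set-valued problems; Ref. 11 is a recent result of this type. Theorem 5.1 supplies a converse to such theorems. We know of no earlier converse for this problem, nor of a non-Borel solution set for it in finite dimensions. Two devices used below, a dense family of shrinking segments and the coding of analytic sets in convex sets, have precedents in the study of extreme and exposed points (Refs. 12 and 13).

## 2. Concave Problems and Their Solution Sets

Throughout, $X=R^n$, $Y\ne\{0\}$ is a separable real Banach space, and $K\subset Y$ is a closed pointed convex cone whose interior $K^0$ is nonempty. Let
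$$K^+=\{l\in Y^*: l(k)\ge0\text{ for all }k\in K\}.$$
A functional is strictly positive if it is positive on $K\setminus\{0\}$. For $B\subset Y$, put
$$\max B=\{y\in B: B\cap(y+K)=\{y\}\},\qquad \operatorname{wmax}B=\{y\in B:B\cap(y+K^0)=\emptyset\}.$$

Let $F:X\to2^Y$ have graph $Gr(F)$ and domain $A=\{x:F(x)\neq\emptyset\}$. The problem of Ref. 1 is to
$$\text{maximize }F(x),\quad\text{subject to }x\in A.\tag{1}$$
Its sets of maximal and weak maximal points are
$$\operatorname{Sol}(F)=\{x:F(x)\cap\max F(A)\ne\emptyset\},\qquad \operatorname{WSol}(F)=\{x:F(x)\cap\operatorname{wmax}F(A)\ne\emptyset\}.$$
We call (1) a *concave problem* if $Gr(F)$ is nonempty, closed, bounded, and convex. Then $F$ is $K$-concave in the sense of Ref. 1. The graph is automatically weakly compact if $Y$ is reflexive.

For convex $B$, both tangent cones of Ref. 1 equal the closure $T(B,y_0)$ of $\bigcup_{t>0}t(B-y_0)$. The derivative $DF(x_0,y_0)$ has graph $T(Gr(F),(x_0,y_0))$, and $D_KF(x_0,y_0)$ is the derivative of $x\mapsto F(x)-K$. For $y_0\in F(x_0)$, consider the conditions
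$$K^0\cap DF(x_0,y_0)(x)=\emptyset,\quad\text{for all }x\in X,\tag{2}$$
$$K\cap D_KF(x_0,y_0)(x-x_0)\subset\{0\},\quad\text{for all }x\in A.\tag{3}$$
In a concave problem, (2) holds if and only if $y_0\in\operatorname{wmax}F(A)$, and (3) implies $y_0\in\max F(A)$. Both facts follow from the formula for $T$, and they correspond to Theorems 4.1 and 4.2 of Ref. 1. The existence of a strictly positive multiplier, as in Theorem 4.3(b) there, implies (3).

A nonempty bounded set $S\subset X$ is a *convex-valued image* of a metrizable space $P$ if $S=\Psi(P)$ for some $\Psi:P\to2^X$ with closed graph and nonempty convex values.

Let $\mathcal C\subset[0,1]$ be the middle-thirds set, and let $\mathcal N$ be the space of sequences of positive integers. For a finite sequence $s$, write $|s|$ for its length and $sk$ for its extension by $k$. The first $j$ terms of $\sigma\in\mathcal N$ are denoted by $\sigma|j$. A Polish space is a separable completely metrizable space. A subset of one is *analytic* if it is empty or a continuous image of $\mathcal N$. Complements of analytic sets are *coanalytic*. A set in $X$ is $\Sigma^1_2$ if it is the projection of a coanalytic set in $X\times P$ for some Polish $P$; one may always take $P=\mathcal C$.

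The following standard facts are in Ref. 14 and Refs. 15 and 16, respectively.

**Result 2.1.**

(a) Every uncountable Polish space contains an analytic set that is not Borel.

(b) A Cantor set with a countable dense subset removed is homeomorphic to $\mathcal N$.

(c) A Borel map from $\mathcal C$ to $R^m$ has a continuous restriction to some Cantor subset.

(d) Every analytic $U\subset\mathcal C$ can be written, with closed sets $C_s$ and $C_\emptyset=\mathcal C$, as
$$U=\bigcup_{\sigma\in\mathcal N}\bigcap_{j\ge0}C_{\sigma|j}.\tag{4}$$

**Result 2.2.**

(a) A nonempty connected, locally connected Polish space is path connected and locally path connected. If compact, it is a continuous image of $[0,1]$.

(b) In a metric space, a discrete family of closed sets can be enlarged to a discrete family of open sets. Here *discrete* means that each point has a neighborhood meeting at most one member.

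(c) If a set-valued function from a connected space into a compact metric space has closed graph and nonempty connected values, then its image is connected.

## 3. Connectedness and Continuous Images

We first record the restrictions on a set of maximal elements. The connectedness argument is the usual one by scalarization.

**Theorem 3.1.** Let $B\subset Y$ be nonempty, convex, and weakly compact. In the weak topology, $M=\max B$ is a nonempty, connected, locally connected Polish space.

**Proof.** By separation and separability, there are $l_j\in K^+$ of norm one with
$$K=\{y:l_j(y)\ge0,\ j=1,2,\dots\}.$$
Since $K$ is pointed, the $l_j$ separate points and $l=\sum2^{-j}l_j$ is strictly positive. Give $B$ the weak topology, which is therefore compact and metrizable. The set $B\setminus M$ is the union over $i\geq1$ of the compact sets
$$\{y\in B:\ y'-y\in K\text{ and }l(y'-y)\ge1/i\text{ for some }y'\in B\}.$$
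Thus $M$ is a $G_\delta$ set, and so is Polish. It contains the nonempty convex set $M_0$ of maximizers of $l$ on $B$.

Fix $y_0\in M$, and define
$$d(y)=\sum_j2^{-j}\max\{0,l_j(y_0-y)\}.$$
This function is continuous and convex on $B$, and $d(y')\le d(y)$ when $y'-y\in K$. Its only zero in $B$ is $y_0$. By compactness, the sets $B_\varepsilon=\{y\in B:d(y)\le\varepsilon\}$, $\varepsilon>0$, form a neighborhood base at $y_0$ in $B$.

For $0\le t<1$, let $M_t$ be the set of maximizers of $(1-t)l-td$ on $B$. It is a nonempty convex subset of $M$, and $t\mapsto M_t$ has closed graph. Hence $\bigcup_t M_t$ is connected. For $y\in M_t$,
$$t\,d(y)\le(1-t)\,l(y-y_0).$$
Letting $t\to1$ shows that $y_0$ lies in the closure of this union. Thus every $y_0\in M$ belongs to the component of $M$ containing $M_0$, and $M$ is connected.

Finally, $B_\varepsilon$ is compact and convex, and $\max B_\varepsilon=M\cap B_\varepsilon$ by the monotonicity of $d$. These sets are connected by what has just been proved, so $M$ is locally connected. $\square$

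The next lemma is a noncompact version of the Hahn–Mazurkiewicz construction.

**Lemma 3.1.** Let the metric space $P$ be a continuous image of $\mathcal N$, and let $L\subset P$. Suppose that $P$ has a base $\mathcal V$ of open sets, with $P\in\mathcal V$, such that $V\cap L$ is nonempty and path connected for each $V\in\mathcal V$. Let $M$ be a metric space with a closed subset $N$ homeomorphic to $\mathcal N$. Then there is a continuous $\Phi:M\to P$ with
$$\Phi(N)=P,\qquad\Phi(M\setminus N)\subset L.$$

**Proof.** Give $\mathcal N$ a complete metric, and let $f:\mathcal N\to P$ be a continuous surjection. Starting from $W_\emptyset=\mathcal N$ and $V_\emptyset=P$, choose nonempty open $W_s\subset\mathcal N$ and $V_s\in\mathcal V$ with
$$f(W_s)\subset V_s,\qquad V_{sk}\subset V_s,\qquad\overline{W_{sk}}\subset W_s=\bigcup_iW_{si},$$
such that $W_{sk}$ and $V_{sk}$ have diameter at most $2^{-|s|}$. This is possible because each point of $W_s$ has a suitable neighborhood, and countably many of these cover $W_s$. Repetitions are allowed.

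For $\sigma\in\mathcal N$, the sets $W_{\sigma|j}$ have exactly one common point $\xi(\sigma)$, and $\xi$ maps onto $\mathcal N$. Choose $p_s\in V_s\cap L$ and paths $\gamma_{sk}:[0,1]\to V_s\cap L$ from $p_s$ to $p_{sk}$. Let $\gamma_\emptyset$ be constantly $p_\emptyset$.

Identify $N$ with $\mathcal N$, and let $N_s$ consist of the sequences extending $s$. Since $N$ is closed, $(N_{sk})_k$ is a discrete family of closed sets in $M$. By Result 2.2(b) and normality, we can choose open sets $O_s\supset N_s$, with $O_\emptyset=M$, such that $(O_{sk})_k$ is discrete, $\overline{O_{sk}}\subset O_s$, and $O_{sk}$ lies within distance $2^{-|s|}$ of $N$. Sets $O_s$ with distinct indices of equal length are disjoint. The set $R_s=\bigcup_k\overline{O_{sk}}$ is a closed subset of $O_s$. Choose a continuous $\tau_s:M\to[0,1]$ equal to 1 on $R_s$ and to 0 outside $O_s$.

For $\sigma\in N$, put $\Phi(\sigma)=f(\xi(\sigma))$. For $y\notin N$, there is a unique longest $s$ with $y\in O_s$, and we put $\Phi(y)=\gamma_s(\tau_s(y))$. Then $\Phi(N)=P$ and $\Phi(M\setminus N)\subset L$. Also $\Phi(O_{sk})\subset V_s$, which gives continuity at each point of $N$.

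Let $y\notin N$, with $s$ as above. There are an index $k$ and a neighborhood $O\subset O_s\setminus N$ of $y$ that misses $R_{sk}$ and all $O_{si}$ with $i\ne k$. We have $\Phi=\gamma_s\circ\tau_s$ on $O\setminus O_{sk}$ and $\Phi=\gamma_{sk}\circ\tau_{sk}$ on $O\cap O_{sk}$. Both expressions equal $p_s$ on the boundary of $O_{sk}$. Hence $\Phi$ is continuous on $O$. $\square$

## 4. Smooth Convex Bodies

In this section, $2\le\dim Y<\infty$, and all spaces carry Euclidean norms. *Smooth* means $C^\infty$. A *smooth convex body* is a compact set $B=\{b\le0\}$, where $b$ is smooth, convex, and somewhere negative. Then $\partial B=\{b=0\}$. For $y\in\partial B$, we have $\nabla b(y)\neq0$ and $T(B,y)=\{v:\nabla b(y)v\le0\}$.

The first lemma is a form of a theorem of Azagra and Ferrera (Ref. 17). The integral formula is of the kind used in Ref. 18.

**Lemma 4.1.** Let $E\subset R^d$, $d\ge2$, be nonempty, compact, and convex. There is a smooth convex $h\ge0$ with zero set $E$ such that all derivatives of $h$ vanish on $E$, its Hessian is positive definite outside $E$, and $h(y)/|y|\to\infty$ as $|y|\to\infty$.

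**Proof.** Let $\rho$ be the smooth function with $\rho(t)=0$ for $t\le0$ and $\rho''(t)=\exp(-1/t)$ for $t>0$. Put
$$h(y)=\int_{|\xi|=1}\rho\Big(\xi\cdot y-\max_{z\in E}\xi\cdot z\Big)\,d\xi .$$
We may differentiate under the integral. For $y\in E$, the argument of $\rho$ is never positive. For $y\notin E$, it is positive on a nonempty open subset of the sphere, and this subset spans $R^d$. The growth assertion follows from $\rho(t)/t\to\infty$ by integrating over the cap $\xi\cdot y\ge|y|/2$. $\square$

We next show that the points $x$ lying over the maximal values can be prescribed freely when those values are extreme points.

**Lemma 4.2.** Let $B=\{b\le0\}\subset Y$ be a smooth convex body such that every point of $M=\max B$ is extreme in $B$. Let $Q\subset X$ be compact and convex, and let $\Psi:M\to2^Q$ have closed graph in $M\times X$ and nonempty convex values. There is a smooth convex $H\ge0$ on $X\times Y$ such that
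$$F(x)=\{y:b(y)+H(x,y)\le0\}\tag{5}$$
has the following properties:

(a) $Gr(F)$ is a smooth convex body, $F(A)=B$, and $\operatorname{Sol}(F)=\Psi(M)$.

(b) $H$ and all its derivatives vanish at each $(x,y)\in Gr(F)$ with $y\in\partial B$.

(c) If $\operatorname{wmax}B\ne M$, then $\operatorname{WSol}(F)=Q$.

**Proof.** Let $E_0$ be the closure of the set of $(x,y)\in Q\times B$ such that
$$x\in\Psi(y')\quad\text{and}\quad|y-y'|\le2\operatorname{dist}(y,M),\quad\text{for some }y'\in M.$$
The projection of $E_0$ to $Y$ is compact and contains $M\cup(B\setminus\overline M)$, so it equals $B$. If points $y_i$ converge to $y\in M$, the associated points $y_i'$ also converge to $y$. Since $\Psi$ has closed graph, the fiber of $E_0$ over $y\in M$ is exactly $\Psi(y)$. If $\operatorname{wmax}B\neq M$, choose $y^*\in\operatorname{wmax}B\setminus M$ and add $Q\times\{y^*\}$ to $E_0$.

The convex hull $E$ of $E_0$ is a compact subset of $Q\times B$. Its fiber over $y\in M$ is still $\Psi(y)$, because $y$ is extreme and $\Psi(y)$ is convex. Let $H$ be given by Lemma 4.1 for $E$. Then
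$$E\subset Gr(F)\subset X\times B,$$
so $F(A)=B$. The graph is compact by the growth of $H$, and $b+H<0$ at the points of $E$ over the interior of $B$.

Over $\partial B$ we have $b=0$, so the fibers of $Gr(F)$ and $E$ coincide there. Since $\operatorname{wmax}B\subset\partial B$, all three assertions follow. $\square$

The main construction is a body whose maximal elements are extreme and contain a relatively closed copy of $\mathcal N$. No regularity of the boundary of $K$ is assumed.

**Theorem 4.1.** Let $3\le\dim Y<\infty$. There are a smooth convex body $B=\{b\le0\}$ and a set $N\subset\max B$ such that:

(a) every point of $\max B$ is extreme in $B$, and $\operatorname{wmax}B\ne\max B$;

(b) $N$ is closed in $\max B$ and homeomorphic to $\mathcal N$;

(c) for each $y\in N$, the functional $\nabla b(y)$ vanishes at a nonzero point of $K$.

**Proof.** *Step 1. An arc in $\partial K^+$.* The strictly positive functionals form the interior of $K^+$, and each functional in $\partial K^+$ vanishes at a unit vector of $K$. Fix $e\in K^0$ and a strictly positive $p$ with $p(e)=1$. Since $\dim Y\ge3$, there are linearly independent $\alpha,\beta\in Y^*$ vanishing at $e$. Scale $\alpha$ so that $p+t\alpha$ is strictly positive for $|t|\le2$. For these $t$, put
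$$\psi(t)=\min\{r:p+t\alpha+r\beta\in K^+\},\qquad\lambda_t=p+t\alpha+\psi(t)\beta .$$
The minimum exists because $\{l\in K^+:l(e)=1\}$ is compact. The function $\psi$ is negative and convex on $[-2,2]$, hence Lipschitz on $[0,1]$. The $\lambda_t$ are distinct points of $\partial K^+$.

Suppose that $k\in K\setminus\{0\}$ and $\lambda_{t_0}(k)=0$. Since $(p+t_0\alpha)(k)>0$ and $\psi(t_0)<0$, we have $\beta(k)>0$. Thus $t\mapsto\lambda_t(k)$ is convex and nonnegative. Consequently,
$$\lambda_t(k)\text{ is nonincreasing for }t\le t_0\text{ and nondecreasing for }t\ge t_0.\tag{6}$$

*Step 2. A smooth convex function with a Cantor set of gradients in $\partial K^+$.* Define $a:\mathcal C\to[0,1]$ by
$$a\Big(\sum_{j\ge1}2\varepsilon_j3^{-j}\Big)=\sum_{j\ge1}\varepsilon_j2^{-j^2},\qquad\varepsilon_j\in\{0,1\}.$$
This map is continuous. Since $\sum_{i>j}2^{-i^2}<2^{-j^2}$, it is strictly increasing, and its range is covered by $2^j$ intervals of length $2^{-j^2}$. The range is therefore null. Put $l_c=\lambda_{a(c)}$.

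For a gap $J=(c',c'')$ of $\mathcal C$ of length $3^{-j}$, put
$$\delta_J=a(c'')-a(c')\in(0,2^{-j^2}),\qquad d_J=(l_{c''}-l_{c'})/\delta_J .$$
Then $d_J=\alpha+m_J\beta$, where the numbers $m_J$ are bounded. Write $J<c$ or $J>c$ according as $J$ lies to the left or right of $c\in\mathcal C$. As $t\mapsto\lambda_t$ is Lipschitz and $a(\mathcal C)$ is null,
$$l_c=l_0+\sum_{J<c}\delta_Jd_J.\tag{7}$$

Let $\chi$ be smooth and convex on $R$, with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Put $\chi_J(t)=3^{-j}\chi(3^j(t-c'))$, and define
$$g(y)=l_0(y)+\sum_J\delta_J\,\chi_J(d_J(y)).$$
There are $2^{j-1}$ gaps of length $3^{-j}$. For these, $0\le\chi_J(t)\le|t|$, and the $r$th derivative of $\chi_J$ is $O(3^{jr})$ for each $r\ge1$. Hence the series and all its derivatives converge locally uniformly. Thus $g$ is smooth and convex, and $g(y+te)=g(y)+t$.

Choose $w$ with $\alpha(w)=1$ and $\beta(w)=0$, and put $y_c=cw-g(cw)e$. Then $g(y_c)=0$, and $d_J(y_c)=c$ for every $J$. Let $k\in K\setminus\{0\}$ satisfy $l_c(k)=0$. By (6), $d_J(k)\le0$ for $J<c$, and $d_J(k)\ge0$ for $J>c$. So, for $t\ge0$, the number $\chi_J'(d_J(y_c-tk))$ equals 1 for $J<c$ and 0 for $J>c$. From (7) and $l_c(k)=0$, we obtain
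$$\nabla g(y_c-tk)=l_c,\qquad g(y_c-tk)=0,\qquad t\ge0.\tag{8}$$

*Step 3. A compact family of points and segments.* The set
$$\{(c,k)\in\mathcal C\times K:|k|=1,\ l_c(k)=0\}$$
is compact and has a nonempty section over every $c$. The lexicographically least element $k_c$ of this section is a Borel function of $c$. By Result 2.1(c), its restriction to some Cantor set $C\subset\mathcal C$ is continuous.

Choose distinct points $c_1,c_2,\dots$ dense in $C$. For $c\in C$, put $z_c=y_c-k_c$ and
$$Z_c=\begin{cases}[z_c,\ z_c+2^{-j}k_c],&c=c_j,\\ \{z_c\},&\text{otherwise.}\end{cases}$$
By (8), $g=0$ and $\nabla g=l_c$ on $Z_c$. The sets $Z_c$ are therefore disjoint, and $c\mapsto z_c$ is a homeomorphism onto its image. The union $Z$ of the $Z_c$ is compact, since the lengths of the segments tend to zero.

We claim that, if $g$ vanishes at a convex combination $y=\sum t_iz^i$ with all $t_i>0$ and $z^i\in Z$, then all the $z^i$ belong to one set $Z_c$. Indeed, the numbers
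$$g(z^i)-g(y)-\nabla g(y)(z^i-y)$$
are nonnegative and have weighted sum zero. So each $z^i$ minimizes $z\mapsto g(z)-\nabla g(y)z$. This gives $\nabla g(z^i)=\nabla g(y)$ for all $i$, and the claim follows because the $l_c$ are distinct.

*Step 4. The body.* Let $E$ be the convex hull of $Z$, and take $h$ from Lemma 4.1. Put
$$b=g+h,\qquad B=\{b\le0\}.$$
The set $B$ is compact, since $g\ge l_0$ and $h$ grows superlinearly. By the claim, $b<0$ at the midpoint of any two distinct points $z_c$. Thus $B$ is a smooth convex body. Moreover, $Z\subset\partial B$ and $\nabla b(z_c)=l_c$.

Every nondegenerate segment $I\subset\partial B$ lies in one set $Z_c$. To see this, note that $g+h$ is constant on $I$, so both convex functions are affine on $I$. The Hessian of $h$ is positive definite outside $E$, so $I\subset E$. Then $g=0$ on $I$. The claim gives $I\subset Z$, and a second application to the endpoints gives $I\subset Z_c$.

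It follows that a nonextreme point of $\partial B$ lies in the relative interior of some $Z_{c_j}$. Such a point is not maximal, because $k_{c_j}\in K$. Hence every maximal element is extreme.

Each $z_c$ maximizes the nonzero functional $l_c\in K^+$ on $B$, so it is weak maximal. The points $z_{c_j}$ are not maximal. This proves (a).

Suppose that $y\in B$ and $y-z_c\in K\setminus\{0\}$. Then $l_c(y-z_c)=0$, so $[z_c,y]\subset\partial B$. This segment lies in $Z_c$, which forces $c\in\{c_1,c_2,\dots\}$. Therefore
$$N:=\{z_c:c\in C\}\cap\max B=\{z_c:c\in C\setminus\{c_1,c_2,\dots\}\}.$$
Now (b) follows from Result 2.1(b), and (c) from $l_c(k_c)=0$. $\square$

## 5. Solution Sets for Weakly Compact Graphs

The possible solution sets can now be listed. The list does not depend on the cone, and it stops growing at three objectives.

**Theorem 5.1.** Fix $X,Y,K$ as in Section 2. The sets $\operatorname{Sol}(F)$ of concave problems with weakly compact graph are exactly:

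(a) the nonempty compact convex sets, if $\dim Y=1$;

(b) the convex-valued images of $[0,1]$, if $\dim Y=2$;

(c) the convex-valued images of connected, locally connected Polish spaces, if $3\le\dim Y\le\infty$.

All these sets are connected and analytic. Class (c) contains every nonempty bounded analytic set that is connected and locally path connected. For $2\le\dim Y<\infty$, the sets $\operatorname{WSol}(F)$ are exactly those in (b); in particular, they are compact.

**Proof.** We first prove necessity. Let $B=F(A)$, and give $M=\max B$ the weak topology. The function $y\mapsto\{x:y\in F(x)\}$ exhibits $\operatorname{Sol}(F)$ as a convex-valued image of $M$. Theorem 3.1 therefore gives necessity in (c). Such an image is connected by Result 2.2(c), and it is analytic as the projection of a closed subset of the Polish space $M\times X$. If $\dim Y=1$, then $M$ is a point, which gives necessity in (a).

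If $\dim Y=2$, it suffices by Result 2.2(a) to show that $M$ is closed. We may take $K=R^2_+$. Let $y^i\in M$ converge to $y$. Then $y$ is weak maximal. If it is not maximal, we may assume that $y'=y+(t,0)\in B$ for some $t>0$. For large $i$, we have $|y^i_1-y_1|<t$, and maximality of $y^i$ forces $y^i_2>y_2$. Then $(y^i+y')/2\in y+K^0$, a contradiction.

If $\dim Y<\infty$, the compact convex set $\Lambda=\{l\in K^+:l(e)=1\}$, where $e\in K^0$, is a continuous image of $[0,1]$. By separation, $\operatorname{WSol}(F)$ is the image of $\Lambda$ under
$$l\mapsto\{x:\text{some }y\in F(x)\text{ maximizes }l\text{ on }B\}.$$
This function has closed graph and nonempty convex values. Hence $\operatorname{WSol}(F)$ belongs to class (b).

We turn to sufficiency. In (a), a set $S$ is realized by $Gr(F)=S\times\{0\}$.

For $2\le\dim Y<\infty$, let $B$ be a Euclidean ball. Then $M=\max B=\operatorname{wmax}B$ is homeomorphic to $\Lambda$, so it maps continuously onto $[0,1]$. Every set $S$ in class (b) is thus a convex-valued image of $M$. Lemma 4.2 gives a problem with $\operatorname{Sol}(F)=\operatorname{WSol}(F)=S$.

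In (c), we may replace $Y$ by a three-dimensional subspace that meets $K^0$. Take $B$ and $N$ from Theorem 4.1, and let $M=\max B$. Let $S=\Psi(P)$ be as in (c). By Result 2.2(a) and Lemma 3.1 with $L=P$, there is a continuous surjection $\Phi:M\to P$. Lemma 4.2, applied to $\Psi\circ\Phi$, gives $\operatorname{Sol}(F)=S$.

Finally, let $S$ be nonempty, bounded, analytic, connected, and locally path connected. The last argument applies with $P=L=S$ and $\Psi(x)=\{x\}$. $\square$

Connectedness and analyticity alone do not suffice. If a set in class (c) contains no nondegenerate segment, then $\Psi$ is single-valued and continuous, so the set is path connected. A pseudo-arc, for example, does not occur.

We now compare the solution set with conditions (2) and (3). Let $n\ge2$ and $Q=[0,1]^n$. Let $L$ be the set of points of $Q$ with at most one irrational coordinate. It is a countable union of segments, and hence has measure zero.

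**Theorem 5.2.** Let $n\ge2$ and $3\le\dim Y<\infty$, and let $B=\{b\le0\}$ be the body of Theorem 4.1. For every analytic set $S$ with $L\subset S\subset Q$, there is a concave problem of the form (5), whose graph is a smooth convex body, such that:

(a) $F(A)=B$, $\operatorname{Sol}(F)=S$, and $\operatorname{WSol}(F)=Q$.

(b) At each $(x_0,y_0)\in Gr(F)$ with $y_0\in\operatorname{wmax}B$, the defining functions $b+H$ of $Gr(F)$ and $b$ of $X\times B$ have the same derivatives of all orders. Moreover,
$$DF(x_0,y_0)(x)=D_KF(x_0,y_0)(x)=T(B,y_0),\quad\text{for all }x\in X.\tag{9}$$

(c) Condition (2) holds for some $y_0\in F(x_0)$ exactly when $x_0\in Q$. Condition (3) holds for some $y_0\in F(x_0)$ only when $x_0\in L$.

**Proof.** If $V$ is a product of open intervals that meets $Q$, then $V\cap L$ is nonempty and path connected. Indeed, each of its points can be joined within it to a rational point by moving one coordinate, and two rational points can be joined by moving one coordinate at a time. Lemma 3.1, with $P=S$ and $M=\max B$, therefore gives a continuous surjection $\Phi:M\to S$ with $\Phi(M\setminus N)\subset L$.

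Apply Lemma 4.2 with $\Psi(y)=\{\Phi(y)\}$. This gives (a) and the first assertion of (b). As shown in the proof of that lemma, the only point of $X$ over $y\in M$ is $\Phi(y)$.

Let $(x_0,y_0)$ be as in (b), and put $l=\nabla b(y_0)$. The tangent cone to $Gr(F)$ is $X\times\{l\le0\}$. Weak maximality gives $l\in K^+$. Thus $Gr(F-K)$ lies between $Gr(F)$ and the half-space $\{(x,y):l(y-y_0)\le0\}$, and has the same tangent cone. This proves (9).

The first assertion of (c) follows from (a). If (3) holds, then $y_0\in M$ and $x_0=\Phi(y_0)$. By (9) and Theorem 4.1(c), $y_0\notin N$. Hence $x_0\in L$. $\square$

**Corollary 5.1.** Let $n\ge2$ and $3\le\dim Y<\infty$. For every $K$ as in Section 2, there is a concave problem whose graph is a smooth convex body and for which $\operatorname{Sol}(F)$ is not Borel. Consider any condition on $x_0$ that defines a Borel set in this problem. If it is necessary for maximality, it accepts uncountably many weak maximal points that are not maximal. If it is sufficient, it rejects uncountably many maximal points.

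**Proof.** The space $Q\setminus L$ is uncountable and Polish, so it contains a non-Borel analytic set $S_0$. Apply Theorem 5.2 to the non-Borel set $S=L\cup S_0$. No Borel subset of $Q$ differs from $S$ by a countable set. $\square$

The corollary covers every condition asserting the existence of $y_0$ and a finite vector $u$ of multipliers with $(x_0,y_0,u)$ in a countable union of closed sets. These closed sets may depend on $F$ in any way, since the resulting set of points $x_0$ is always $\sigma$-compact. The corollary also covers negations and countable conjunctions and disjunctions of such conditions, and conditions asserting that $x_0$ is a limit of points with a given property. It applies equally to the constrained problem of Ref. 1, by adding a constraint that always holds. It does not exclude conditions consisting of an existential quantifier over $y_0$ followed by a $G_\delta$ requirement; the definition of maximality has that form.

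The hypotheses are sharp in four respects.

1. If $n=1$, the solution set is an interval, by Theorem 5.1.
2. If $\dim Y\le2$, it is compact, by the same theorem.
3. If $\dim Y<\infty$ and the graph is a convex body with real-analytic boundary, then $\operatorname{Sol}(F)=\operatorname{WSol}(F)$ is compact. Indeed, the segment from a weak maximal pair to a pair dominating it would lie in the boundary, and a compact real-analytic hypersurface contains no segment.
4. For a continuous single-valued function on a compact set, the solution set is a $G_\delta$ set, by the first paragraph of the proof of Theorem 3.1. The phenomenon therefore requires a set-valued objective.

## 6. Solution Sets for Closed Bounded Graphs

Theorem 5.1 covers all concave problems when $Y$ is reflexive. In $C[0,1]$, both connectedness and analyticity are lost, even for one variable.

**Theorem 6.1.** Let $n\ge1$ and $Y=C[0,1]$, and let $K$ be the cone of nonnegative functions. The sets $\operatorname{Sol}(F)$ of concave problems are exactly the bounded $\Sigma^1_2$ subsets of $R^n$. In addition, $\operatorname{WSol}(F)$ can be any prescribed nonempty compact convex set containing $\operatorname{Sol}(F)$.

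**Proof.** The pairs $(x,y)\in Gr(F)$ for which some $(x',y')\in Gr(F)$ has $y'-y\in K\setminus\{0\}$ form an analytic set. The remaining pairs of the graph form a coanalytic set with projection $\operatorname{Sol}(F)$. This proves necessity.

Conversely, let $S$ be a $\Sigma^1_2$ subset of a nonempty compact convex set $Q$. It is the projection of a coanalytic subset of $Q\times\mathcal C$, and $Q\times\mathcal C$ is a continuous image of $\mathcal C$. Hence
$$S=\pi(\mathcal C\setminus U)$$
for a continuous surjection $\pi:\mathcal C\to Q$ and an analytic $U\subset\mathcal C$. Represent $U$ as in (4).

The space $Y_0=R^2\times c_0\times c_0$, with the supremum norm and coordinatewise order, is a copy of $c_0$. Choose disjointly supported nonnegative functions in $C[0,1]$ of norm one, all vanishing at 0. They embed $Y_0$ isometrically in $Y$ so that $K\cap Y_0$ is the coordinatewise cone and $K^0\cap Y_0=\emptyset$. We construct $F$ with values in $Y_0$.

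Call a family $u=(u_s)$, indexed by finite sequences, a *flow* if $u_s\ge0$ and $u_s=\sum_ku_{sk}$ for all $s$. Then $\sum_s2^{-|s|}u_s=2u_\emptyset$. Enumerate the finite sequences as $s_1,s_2,\dots$, and define $\hat u\in c_0$ by
$$\hat u_j=\sum_{i\ge j}2^{-|s_i|}u_{s_i}.$$
For a probability measure $\mu$ on $\mathcal C$, let $v(\mu)=\int t^2d\mu-(\int t\,d\mu)^2$. Define $Gr(F)$ to consist of all pairs
$$x=\int\pi\,d\mu,\qquad y=\Big(\int t\,d\mu,\ -\int t^2d\mu,\ \hat u,\ w\Big),\tag{10}$$
where $\mu$ is a probability measure on $\mathcal C$, $u$ is a flow, $w\in c_0$, and
$$u_s\le\mu(C_s)\ \text{ for all }s,\qquad\|w\|\le v(\mu)+u_\emptyset .\tag{11}$$
This set is bounded, and it is convex because $v$ is concave. Its domain is $Q$. Since $K^0\cap Y_0=\emptyset$, we have $\operatorname{WSol}(F)=Q$.

We next show that the graph is closed. Consider a convergent sequence of pairs (10), arising from $(\mu^r,u^r,w^r)$. Passing to a subsequence, let $\mu^r$ converge weakly to $\mu$. Let $\eta\in c_0$ be the limit of $\hat u^r$. The nonnegative sequences $(2^{-|s_i|}u^r_{s_i})_i$ converge coordinatewise to $(\eta_i-\eta_{i+1})_i$. Their sums converge to $\eta_1$, which is the sum of the limit sequence because $\eta\in c_0$. By Scheffé's lemma, they converge in $\ell^1$. The flow equations therefore pass to the limit, and $\eta=\hat u$ for the flow $u_s=\lim_r u^r_s$. The inequalities (11) also pass to the limit, since $v$ is weakly continuous and $\limsup\mu^r(C_s)\le\mu(C_s)$. Thus the graph is closed.

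It remains to find the maximal pairs. If $v(\mu)+u_\emptyset>0$, some coordinate of $w\in c_0$ can be increased without violating (11), so $y$ is not maximal. A maximal pair must therefore have $\mu$ equal to a point mass $\delta_c$, $u=0$, and $w=0$. That is,
$$x=\pi(c),\qquad y=y(c):=(c,-c^2,0,0).$$
All these pairs belong to the graph.

Suppose that $c\in U$. Choose $\sigma$ with $c\in C_{\sigma|j}$ for all $j$. Let $u_s=1$ on the initial segments of $\sigma$, and $u_s=0$ elsewhere. Then $(\delta_c,u,0)$ satisfies (11), and its value dominates $y(c)$.

Suppose that $c\notin U$, and let a value (10) be at least $y(c)$. Then $\int t\,d\mu\ge c\ge0$ and $\int t^2d\mu\le c^2$, so $\mu=\delta_c$. If $u_\emptyset>0$, the flow equations give $\sigma$ with $u_{\sigma|j}>0$ for all $j$. By (11), $c\in C_{\sigma|j}$ for all $j$, contrary to $c\notin U$. Hence $u=0$ and $w=0$, and $y(c)$ is maximal.

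Therefore $\operatorname{Sol}(F)=\pi(\mathcal C\setminus U)=S$. $\square$

**Corollary 6.1.** Let $X=R$ and $Y=C[0,1]$, with the pointwise order. If ZFC is consistent, it neither proves nor refutes that every concave problem has a Lebesgue measurable set of maximal points.

**Proof.** Under Gödel's axiom of constructibility, some $\Sigma^1_2$ subset of $[0,1]$ is not Lebesgue measurable. Under Martin's axiom and the negation of the continuum hypothesis, every $\Sigma^1_2$ set of reals is measurable. Each hypothesis is consistent relative to ZFC (Refs. 19 and 20). Apply Theorem 6.1. $\square$

## References

1. Corley, H. W., *Optimality Conditions for Maximizations of Set-Valued Functions*, Journal of Optimization Theory and Applications, Vol. 58, pp. 1–10, 1988.
2. Jahn, J., and Rauh, R., *Contingent Epiderivatives and Set-Valued Optimization*, Mathematical Methods of Operations Research, Vol. 46, pp. 193–211, 1997.
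3. Götz, A., and Jahn, J., *The Lagrange Multiplier Rule in Set-Valued Optimization*, SIAM Journal on Optimization, Vol. 10, pp. 331–344, 2000.
4. Li, S. J., Teo, K. L., and Yang, X. Q., *Higher-Order Optimality Conditions for Set-Valued Optimization*, Journal of Optimization Theory and Applications, Vol. 137, pp. 533–553, 2008.
5. Zheng, X. Y., and Ng, K. F., *The Fermat Rule for Multifunctions on Banach Spaces*, Mathematical Programming, Vol. 104, pp. 69–90, 2005.
6. Arrow, K. J., Barankin, E. W., and Blackwell, D., *Admissible Points of Convex Sets*, Contributions to the Theory of Games, Vol. 2, Princeton University Press, pp. 87–91, 1953.
7. Peleg, B., *Topological Properties of the Efficient Point Set*, Proceedings of the American Mathematical Society, Vol. 35, pp. 531–536, 1972.
8. Luc, D. T., *Structure of the Efficient Point Set*, Proceedings of the American Mathematical Society, Vol. 95, pp. 433–440, 1985.
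9. Naccache, P. H., *Connectedness of the Set of Nondominated Outcomes in Multicriteria Optimization*, Journal of Optimization Theory and Applications, Vol. 25, pp. 459–467, 1978.
10. Gong, X. H., *Connectedness of Efficient Solution Sets for Set-Valued Maps in Normed Spaces*, Journal of Optimization Theory and Applications, Vol. 83, pp. 83–96, 1994.
11. Hieu, V. T., *A Connectedness Result for Convex Polynomial Multi-Objective Optimization without Boundedness*, arXiv:2610.01029, 2026.
12. Corson, H. H., *A Compact Convex Set in $E^3$ Whose Exposed Points Are of the First Category*, Proceedings of the American Mathematical Society, Vol. 16, pp. 1015–1021, 1965.
13. Jayne, J. E., and Rogers, C. A., *The Extremal Structure of Convex Sets*, Journal of Functional Analysis, Vol. 26, pp. 251–288, 1977.
14. Kechris, A. S., *Classical Descriptive Set Theory*, Springer, New York, 1995.
15. Kuratowski, K., *Topology*, Vol. 2, Academic Press, New York, 1968.
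16. Engelking, R., *General Topology*, Heldermann, Berlin, 1989.
17. Azagra, D., and Ferrera, J., *Every Closed Convex Set Is the Set of Minimizers of Some $C^\infty$-Smooth Convex Function*, Proceedings of the American Mathematical Society, Vol. 130, pp. 3687–3692, 2002.
18. Azagra, D., and Mudarra, C., *Smooth Convex Extensions of Convex Functions*, Calculus of Variations and Partial Differential Equations, Vol. 58, 2019.
19. Martin, D. A., and Solovay, R. M., *Internal Cohen Extensions*, Annals of Mathematical Logic, Vol. 2, pp. 143–178, 1970.
20. Jech, T., *Set Theory*, 3rd Edition, Springer, Berlin, 2003.
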